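# Sharpening BLADE: The Exact Limit of Online Data Selection on High-Dimensional Noisy Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Online data selection trains a model on the highest-scoring fraction of each batch. BLADE (Wang et al., 2026) derives its score from a bi-level objective, and so links influence scores to excess loss against a static reference. We determine how much better any other rule can do, in the Gaussian noisy quadratic model with a constant step size.

We prove a lower bound on the time-averaged validation loss of every online rule, and a weaker version for rules that see the whole stream in advance. A score computed from a Riccati equation attains the online bound in high dimension, when spectra are bounded, batches are small relative to the dimension, and the step size scales as their ratio.

We then evaluate the existing scores exactly for small step sizes. Here we assume that the training and validation losses have a common minimizer and commuting Hessians, and that the noise covariance is proportional to the training Hessian. Static excess loss and exact influence then give the same loss. BLADE's criterion, idealized as in its derivation, beats both at every finite penalty unless the Hessians are proportional. If $\kappa$ is the relative condition number of the Hessians, the worst-case ratio to the optimum grows as $\kappa^{1/2}/4$ for the first two scores, as $\kappa^{1/4}/8$ for BLADE with its best fixed penalty, and as $\Theta_J(\kappa^{1/(4J)})$ for the best mixture of $J$ BLADE references.

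## 1 Introduction

Model-aware data selection gives each candidate token a score and trains only on the top fraction. Influence-based methods score a token by its first-order effect on the validation loss [2, 3]. Excess-loss methods score it by the loss gap between the model being trained, called the proxy, and a fixed reference [4, 5].

Wang et al. [1] connect the two. They turn the bi-level selection problem into a single-level one with a penalty $\lambda$, which yields an excess loss against a reference that is periodically rebuilt from the proxy. They prove stationarity for a full-data version with growing $\lambda$. Their experiments use a single pass, a constant step size and $\lambda=1$, and they leave the single-pass analysis open. The theory thus treats influence as the ideal score and a finite penalty as an approximation to it.

In a single pass, the score has a second job. Besides steering the proxy toward a good solution, it must correct the noise that each new batch injects. The bi-level objective does not see this job. We solve the resulting problem in the noisy quadratic model [6], and find that influence is not the ideal score.

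Our main contributions are the following.

- **The exact limit.** We bound the loss of every selection rule from below (Theorem 1). In a high-dimensional regime we give a score that attains the online bound, including its constant (Theorem 2). These results allow non-commuting matrices and different training and validation minimizers.
- **Why a finite penalty helps.** For small steps, commuting Hessians, a common minimizer and noise proportional to the training Hessian, three losses form the three sides of Milne's inequality. The optimum is the smallest, BLADE's idealized criterion is in the middle, and influence ties with static excess loss as the largest (Theorem 4). The optimal score is the geometric mean of the last two.
- **How far BLADE can be improved.** In that setting we find the exact worst-case gap between BLADE's criterion and the optimum. Its order is $\kappa^{1/4}$. No fixed choice of the number of reference steps or of the refresh interval removes it, while $J$ references reduce the exponent to exactly $1/(4J)$ (Theorems 4–6).

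## 2 Methodology

We write $|x|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. All proofs are in the appendices.

### 2.1 Problem Formulation

A token is a vector $\xi\sim N(0,I_d)$. Its training loss and the excess validation loss are

$$\ell(u;\xi)=\tfrac12u^\top Hu+\langle h+\Sigma^{1/2}\xi,\,u\rangle,\qquad \mathcal L_{\rm val}(u)=\tfrac12u^\top Vu,$$

where $H,\Sigma,V\succ0$. The validation minimizer is the origin. Domain shift enters through $h$, which moves the training minimizer, and through the mismatch between $H$ and $V$.

At step $t$, a fresh batch $\xi_{t,1},\dots,\xi_{t,b}$ arrives. A rule keeps a set $S_t$ of $k=\gamma b$ tokens, with $1\le k<b$. From a fixed $u_0$, the proxy is updated as in [1, Algorithm 1]:

$$u_{t+1}=u_t-\eta\big(Hu_t+h+\Sigma^{1/2}\zeta_t\big),\qquad \zeta_t=\frac1k\sum_{j\in S_t}\xi_{t,j},\qquad 0<\eta\le\frac1{\|H\|}. \tag{1}$$

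A rule is **online** if $S_t$ depends only on batches $0,\dots,t$ and on independent randomness. An **offline** rule may use the whole stream. Both may know the instance and use unlimited memory and computation.

We say that a rule **selects along** $v$ if it keeps the $k$ largest values of $\langle\Sigma^{1/2}\xi_{t,j},v\rangle$. If $v=0$, it uses a fixed nonzero direction instead. The excess loss $\ell(u;\xi)-\ell(w;\xi)$ equals $\langle\Sigma^{1/2}\xi,u-w\rangle$ plus a term common to all tokens. Excess-loss selection with reference $w$ is therefore selection along $u-w$.

Let $r$ be the expected mean of the $k$ largest of $b$ independent standard normals, and put

$$\beta=\frac{\eta}{2k},\qquad \Lambda=\log\binom bk,\qquad \bar r=\sqrt{2\Lambda/k}.$$

### 2.2 A Lower Bound for Every Selection Rule

For $\nu>0$, the Riccati equation

$$MH+HM+\nu^{-1}M\Sigma M=V \tag{2}$$

has a unique positive definite solution $M_\nu$ [7]. Define

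$$\Phi_r(\nu)=\underbrace{\tfrac12h^\top\big(HV^{-1}H+\Sigma/\nu\big)^{-1}h-\tfrac12\nu r^2}_{D(\nu)}+\beta\operatorname{tr}(\Sigma M_\nu),\qquad \mathcal E^\star=\sup_{\nu>0}\Phi_r(\nu).$$

**Theorem 1 (Lower bound).** *For every $\nu>0$, every $T\ge1$ and every online rule,*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal L_{\rm val}(u_t)\ \ge\ \Phi_r(\nu)-2\beta\sqrt\Lambda\,\big\|\Sigma^{1/2}M_\nu\Sigma^{1/2}\big\|_F-\frac{C_0}T,$$

*where $C_0$ depends on neither the rule nor $T$. For offline rules the same bound holds with $\Phi_{\bar r}$ in place of $\Phi_r$.*

The two parts of $\Phi_r$ have distinct meanings. Under a fixed, possibly randomized, way of keeping $k$ of $b$ tokens, $\mathbb E\zeta$ can be any point of the ball of radius $r$, and no other. The population version of the bi-level problem in [1] therefore has value

$$\mathcal E_0=\min\big\{\mathcal L_{\rm val}(u):\ \|Hu+h\|_{\Sigma^{-1}}\le r\big\}.$$

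The function $D$ is its Lagrange dual. The trace term is the cost of gradient noise. Both share the multiplier $\nu$, because correcting the shift and correcting the noise draw on the same selection budget.

### 2.3 A Score That Attains the Bound

**Assumption 1 (High dimension).** For a constant $c_0$, the eigenvalues of $H,\Sigma,V$ and the numbers $\beta d$, $\gamma$ and $1-\gamma$ lie in $[1/c_0,c_0]$, and $|h|\le c_0$. The ratio $b/d$ is sufficiently small in terms of $c_0$.

In particular, $\eta=\Theta(b/d)$.

**Algorithm Procedure.** Define

$$p_\nu=-\big(HV^{-1}H+\Sigma/\nu\big)^{-1}h,\qquad u_\nu=V^{-1}Hp_\nu,\qquad v_\nu(u)=p_\nu+M_\nu(u-u_\nu). \tag{3}$$

Let $\nu$ maximize $\Phi_r$, and write $v=v_\nu$. The rule maintains one auxiliary model $y_t$, with $y_0=u_0$. At each step it does the following.

1. Select along $v_t=v(y_t)$ and update the proxy by (1).
2. Let $q_t$ be the unit vector in the direction $\Sigma^{1/2}v_t$. Draw $\omega_t\sim N(0,1/k)$ and set $G_t=\zeta_t+(\omega_t-\langle q_t,\zeta_t\rangle)q_t$.
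3. Update the auxiliary model by

$$y_{t+1}=y_t-\eta\big(Hy_t+h+\Sigma v(y_t)/\nu+\Sigma^{1/2}G_t\big). \tag{4}$$

This is excess-loss selection with the dynamic reference $w_t=u_t-v_t$.

**Theorem 2 (Exact limit).** *Under Assumption 1, $\mathcal E^\star=\Theta(1)$ and the supremum defining it is attained. Every online rule satisfies*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\mathcal L_{\rm val}(u_t)\ge\mathcal E^\star-O\big(\sqrt{b/d}\big),$$

*and the rule above satisfies*

$$\limsup_{t\to\infty}\big|\mathbb E\,\mathcal L_{\rm val}(u_t)-\mathcal E^\star\big|=O\big(\sqrt{b/d}\big).$$

*If $H,\Sigma,V$ commute, selecting along $v(u_t)$ gives the same guarantee without an auxiliary model. The implied constants depend only on $c_0$.*

In this regime, ranking tokens by a single score is asymptotically as good as any joint choice of a subset.

### 2.4 Small Step Sizes

Fix a base instance $(H,\Sigma,V,h)$, together with $b$, $k$ and $\beta$. Its *$m$-fold copy* has matrices $H\otimes I_m$, $\Sigma\otimes I_m$, $V\otimes I_m$, shift $h\otimes e$ for a unit vector $e$, and step size $2k\beta/m$. Copying leaves $\Phi_r$ unchanged, and Assumption 1 holds for all large $m$ with one $c_0$.

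A rule has **floor** $\mathcal E$ if, on these copies,

$$\lim_{m\to\infty}\ \limsup_{t\to\infty}\big|\mathbb E\,\mathcal L_{\rm val}(u_t)-\mathcal E\big|=0.$$

By Theorem 2, the best online floor is exactly $\mathcal E^\star$. Every limit $\beta\to0$ below is taken after these two limits. Put

$$\rho=\|h\|_{\Sigma^{-1}},\qquad F=\operatorname{tr}\big(\Sigma^{1/2}V\Sigma^{1/2}\big)^{1/2},\qquad \chi=\|H\Sigma^{-1}h\|^2_{V^{-1}}.$$

The bi-level problem can reach the validation minimizer exactly when $\rho\le r$.

**Corollary 1.** *As $\beta\to0$,*

$$\mathcal E^\star=\begin{cases}(1+o(1))\,\dfrac{\beta^2F^2}{2(r^2-\rho^2)},&\rho<r,\\[2ex](1+o(1))\,\dfrac{3(\beta F)^{4/3}}{4(2\chi)^{1/3}},&\rho=r,\\[2ex]\mathcal E_0+\beta\operatorname{tr}(\Sigma M_{\nu_0})+o(\beta),&\rho>r,\end{cases}$$

*where in the last case $\nu_0>0$ is the maximizer of $D$.*

## 3 Related Work

**Data Selection.** The scores compared below come from [1–5], and gradient alignment is the first-order score in GREATS [8]. Kolossov, Montanari and Tandon [9] show that influence-based subsampling can be suboptimal for empirical risk minimization. Inane et al. [10] bound from below the validation data needed to find a good subset. These are statistical limits on choosing a subset once. Our limit comes from the training dynamics, and it holds when the selector knows both distributions.

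**Bi-level Optimization.** BLADE builds on the penalty methods of [11, 12], whose analyses treat a finite penalty as a source of bias. Ivanova and Ablin [13] show that updating data weights jointly with the model can drive the weights to poor, sparse solutions. These works do not compare a score with the best possible single-pass rule.

**Training as Control.** This is the closest line of work. Liu et al. [14] choose examples greedily to move a learner toward a target. Lessard, Zhang and Zhu [15] use time-optimal control, with synthesized examples, to show that the greedy choice can be far from optimal. Mignacco and Mori [16] and Cui, Mignacco and Mori [17] optimize curricula and active-learning schedules through low-dimensional equations for high-dimensional SGD. We are not aware of an earlier exact optimum over all $k$-of-$b$ rules, or of an exact comparison of the scores in [1].

Several of our tools are borrowed. Wang and Boyd [18] bound constrained stochastic control from below by an unconstrained linear-quadratic problem. Lemma 1 adapts the selection-bias argument of Russo and Zou [19] and the lower-tail estimate of Laurent and Massart [20]. Choices made after seeing the increments can confine a random walk, as is familiar from online vector balancing [21]. This explains the order $\beta^2$ in Corollary 1. Our comparisons concern its coefficient.

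## 4 Comparisons

### 4.1 Setup

Throughout this section, $H,\Sigma,V$ are diagonal, with entries $H_i,\Sigma_i,V_i$. A **criterion** is a diagonal matrix $A\succ0$. Every $\tau$ steps it rebuilds the reference as $w=u-Au$, and it selects by excess loss against the current reference.

For every mask, the training loss has Hessian $H$. If the proxy $u$ solves the inner problem, as the derivation in [1] supposes, then BLADE's reference minimizes

$$\mathcal L_{\rm val}(w)+\tfrac\lambda2\|w-u\|_H^2. \tag{5}$$

We call this **BLADE's criterion**. It is an idealization: the implementation in [1] also feeds the proxy's residual training gradient into the reference. Theorem 1 covers that implementation, but the exact values in this section concern (5).

| Method | Direction of selection | $A$ |
|---|---|---|
| Static excess loss, $w=0$ | $V^{-1}\nabla\mathcal L_{\rm val}(u)$ | $I$ |
| Influence, $\tau=1$ | $H^{-1}\nabla\mathcal L_{\rm val}(u)$ | $H^{-1}V$ |
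| BLADE, $0<\lambda<\infty$ | $(V+\lambda H)^{-1}\nabla\mathcal L_{\rm val}(u)$ | $A_\lambda=(V+\lambda H)^{-1}V$ |
| Geometric mean | $(HV)^{-1/2}\nabla\mathcal L_{\rm val}(u)$ | $A_\star=(H^{-1}V)^{1/2}$ |

**Theorem 3 (Floor of a criterion).** *Every criterion has a floor $\mathcal E(A)$, which is the same for every fixed $\tau$. If $\rho<r$, then*

$$\mathcal R(A):=\lim_{\beta\to0}\frac{\mathcal E(A)}{\mathcal E^\star}=\frac{\operatorname{tr}(\Sigma A)\operatorname{tr}(VA^{-1})}{F^2}+\frac{\operatorname{tr}(\Sigma A)^2\,\|(\Sigma A)^{-1}h\|_V^2}{F^2\,(r^2-\rho^2)}. \tag{6}$$

### 4.2 Comparisons with the Optimal Rule

Let $\mathcal C_\kappa$ be the class of diagonal base instances with $\Sigma\propto H$, $h=0$ and

$$\max_i(V_i/H_i)\le\kappa\min_i(V_i/H_i).$$

The relation $\Sigma\propto H$ is the information identity of well-specified likelihood models. Put $R=\frac12(\kappa^{1/4}+\kappa^{-1/4})$.

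**Theorem 4.** *On every instance in $\mathcal C_\kappa$ and for every $0<\lambda<\infty$,*

$$1=\mathcal R(A_\star)\le\mathcal R(A_\lambda)\le\mathcal R(I)=\mathcal R(H^{-1}V).$$

*The last inequality is strict unless $V\propto H$. Moreover,*

$$\sup_{\mathcal C_\kappa}\mathcal R(I)=R^2\sim\frac{\kappa^{1/2}}4,\qquad \sup_{\mathcal C_\kappa}\ \inf_\lambda\ \mathcal R(A_\lambda)=\frac{(1+R)^2}{4R}\sim\frac{\kappa^{1/4}}8.$$

Up to scale, $A_\lambda$ tends to the static score as $\lambda\to0$ and to influence as $\lambda\to\infty$. On this class, sending the penalty to infinity thus gives up the entire benefit of a dynamic reference. The worst-case ratios take the following values.

| $\kappa$ | Static or influence | BLADE, best $\lambda$ | Geometric mean |
|---|---|---|---|
| $16$ | 1.56 | 1.01 | 1 |
| $10^4$ | 25.5 | 1.81 | 1 |
| $10^8$ | 2500.5 | 13.0 | 1 |

### 4.3 Analysis

**The effect of $K$ and $\tau$.** BLADE runs $K$ gradient steps from $w=u$ instead of minimizing (5) exactly. The case $K=1$ is gradient alignment. One instance defeats all these choices.

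**Theorem 5.** *Let $n\ge2$ be an integer and $\kappa=n^4$. Let $H=\Sigma=I$, and let $V$ have eigenvalues $n^{-2},1,n^2$ with multiplicities $n^2,2n,1$. Take any $h$ with $\rho<r$. For all fixed $\lambda\ge0$, $K\ge1$ and $\tau\ge1$, and every reference step size $0<\eta_w\le1/\|V+\lambda H\|$, the criterion given by $K$ gradient steps on (5) has $\mathcal R\ge\kappa^{1/4}/16$.*

**The effect of several references.** A weighted average of the loss gaps against $J$ BLADE references gives the criterion $\sum_{j\le J}a_jA_{\lambda_j}$, with $a_j>0$. Let $\mathcal R_J$ be the infimum of $\mathcal R$ over these weights and penalties.

**Theorem 6.** *For every $J\ge1$ and $\kappa>1$,*

$$\frac{\kappa^{1/(4J)}}{2J(2J+1)^2}\ \le\ \sup_{\mathcal C_\kappa}\mathcal R_J\ \le\ J\kappa^{1/(4J)}.$$

A continuum of penalties closes the gap on $\mathcal C_\kappa$, by the classical formula $A_\star=\frac1\pi\int_0^\infty A_\lambda\,\lambda^{-1/2}\,d\lambda$.

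**The effect of a large shift.** When the validation minimizer is out of reach, recomputing influence at every step gains nothing, to first order, over freezing the bi-level solution.

**Proposition 7.** *Let $H,\Sigma,V$ be diagonal and $\rho>r$. Selection by influence and selection along the fixed vector $p_{\nu_0}$ both have floor*

$$\mathcal E_0+\beta\sum_i\frac{\Sigma_iV_i}{2H_i}+o(\beta),\qquad\text{whereas}\qquad \mathcal E^\star=\mathcal E_0+\beta\sum_i\frac{\Sigma_iV_i}{H_i+\sqrt{H_i^2+\Sigma_iV_i/\nu_0}}+o(\beta).$$

**The effect of seeing the whole stream.** The calculation in Corollary 1 also applies to $\Phi_{\bar r}$. For $h=0$ and $\beta\to0$, an offline rule can therefore improve on $\mathcal E^\star$ by a factor of at most $\bar r^2/r^2$. At the keeping ratio $\gamma=0.6$ used in [1], and for large $b$, this factor is about $5.4$.

## 5 Conclusion

On high-dimensional Gaussian noisy quadratics with a constant step size, the best loss available to online selection is the maximum of an explicit function of one variable. Excess-loss selection with a suitable dynamic reference attains it, so the form of BLADE's score loses nothing. The reference itself can be improved. On the class $\mathcal C_\kappa$ and for small steps, BLADE's criterion lowers the worst-case gap of the older scores from order $\kappa^{1/2}$ to order $\kappa^{1/4}$, and their geometric mean removes the rest.

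## Appendix A. Proof of the Lower Bound

Let $\mathcal G_t=\sigma(\zeta_0,\dots,\zeta_{t-1})$ and $c_t=\mathbb E[\zeta_t\mid\mathcal G_t]$. The iterate $u_t$ is $\mathcal G_t$-measurable, even for an offline rule. Since $|\zeta_t|\le\max_j|\xi_{t,j}|$ and $\|I-\eta H\|<1$, the moments $\mathbb E|u_t|^2$ are bounded uniformly over $t$ and over rules.

**Lemma 1 (Limits on the selected noise).**

(a) *Every online rule has $|c_t|\le r$ almost surely.*

(b) *Every rule has $\frac1T\sum_{t<T}\mathbb E|c_t|^2\le\bar r^2$.*

(c) *For every rule, every $W\succ0$ and all square-integrable $\mathcal G_t$-measurable vectors $f_t$,*

$$\frac kT\sum_{t<T}\mathbb E\|f_t+\zeta_t\|_W^2\ge\operatorname{tr}W-2\sqrt\Lambda\,\|W\|_F.$$

*Proof.* (a) For an online rule, batch $t$ is independent of $\mathcal G_t$. For a fixed unit vector $q$, the number $\langle q,\zeta_t\rangle$ is at most the mean of the $k$ largest $\langle q,\xi_{t,j}\rangle$. Hence $\langle q,c_t\rangle\le r$. Apply this to a countable dense set of $q$.

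For (b) and (c), note that there are $e^{\Lambda T}$ sequences of subsets. Each fixed sequence gives $(\zeta_0,\dots,\zeta_{T-1})$ the law $Q=N(0,I/k)^{\otimes T}$. Let $X$ be an integrable function of this tuple. Bounding $e^X$ by its sum over all sequences and applying Jensen's inequality shows that

$$\mathbb E_Qe^X\le1\quad\Longrightarrow\quad\mathbb EX\le\Lambda T. \tag{7}$$

Regard $c_t$ and $f_t$ as fixed measurable functions of $\zeta_0,\dots,\zeta_{t-1}$.

(b) Take $X=\sum_t\big(k\langle c_t,\zeta_t\rangle-\frac k2|c_t|^2\big)$. Successive conditioning gives $\mathbb E_Qe^X=1$. Also $\mathbb EX=\frac k2\sum_t\mathbb E|c_t|^2$, so (7) gives the claim.

(c) For $G\sim N(0,I/k)$, a fixed vector $f$ and $s>0$, Gaussian integration gives

$$\mathbb E\,e^{-sk\|f+G\|_W^2}\le\det(I+2sW)^{-1/2}\le e^{-s\operatorname{tr}W+s^2\|W\|_F^2}.$$

So (7) applies to $X=\sum_t\big(s\operatorname{tr}W-s^2\|W\|_F^2-sk\|f_t+\zeta_t\|_W^2\big)$. Choose $s=\sqrt\Lambda/\|W\|_F$. ∎

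**Lemma 2.** *Write $v=v_\nu(u)$. For all $u,c\in\mathbb R^d$,*

$$\mathcal L_{\rm val}(u)=D(\nu)+\frac\nu2\big(r^2-|c|^2\big)+\big\langle v,\,Hu+h+\Sigma^{1/2}c\big\rangle+\frac\nu2\Big|c-\frac{\Sigma^{1/2}v}\nu\Big|^2. \tag{8}$$

*Proof.* Expanding the last square cancels every term containing $c$. It remains to show that

$$\tfrac12u^\top Vu-\langle v,Hu+h\rangle-\tfrac1{2\nu}\|v\|_\Sigma^2$$

is the constant $D(\nu)+\nu r^2/2$. Its Hessian vanishes by (2). Definition (3) gives $Vu_\nu=Hp_\nu$ and $Hu_\nu+h+\Sigma p_\nu/\nu=0$, so its gradient vanishes at $u_\nu$. Its value there is $\frac12p_\nu^\top(HV^{-1}H+\Sigma/\nu)p_\nu$, as required. ∎

**Proof of Theorem 1.** Let $\psi$ be a quadratic with gradient $v_\nu$. Put $W=\Sigma^{1/2}M_\nu\Sigma^{1/2}$ and $f_t=\Sigma^{-1/2}(Hu_t+h)$. By (1),

$$\mathbb E\psi(u_{t+1})-\mathbb E\psi(u_t)=-\eta\,\mathbb E\big\langle v_\nu(u_t),Hu_t+h+\Sigma^{1/2}c_t\big\rangle+\frac{\eta^2}2\mathbb E\|f_t+\zeta_t\|_W^2.$$

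Sum over $t<T$. The left side telescopes to a quantity bounded uniformly in $T$ and in the rule. Lemma 1(c) then gives

$$\frac1T\sum_{t<T}\mathbb E\big\langle v_\nu(u_t),Hu_t+h+\Sigma^{1/2}c_t\big\rangle\ge\beta\big(\operatorname{tr}W-2\sqrt\Lambda\,\|W\|_F\big)-\frac{C_0}T.$$

Now average (8) over the pairs $(u_t,c_t)$ and drop the last square. Bound $|c_t|^2$ by Lemma 1(a) for online rules, and its average by Lemma 1(b) for offline rules. ∎

## Appendix B. Attaining the Bound

Here $\Theta(1)$ means bounded above and below by positive constants. Let $Z$ be the mean of the $k$ largest of $b$ standard normals. Cauchy–Schwarz gives $\mathbb EZ^2\le b/k$.

For a lower bound on $r=\mathbb EZ$, form $\min(k,b-k)$ disjoint pairs. Keep the larger member of each pair, and fill the quota with fixed unpaired tokens. This gives $r\ge\min(k,b-k)/(k\sqrt\pi)$. Thus $r=\Theta(1)$ under Assumption 1.

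The next lemma compares top-$k$ selection with a linear Gaussian process.

**Lemma 3.** *Let Assumption 1 hold. Let $v(u)=Au+a$ with $A$ symmetric, let $\nu>0$, and put $B=H+\Sigma A/\nu$. Suppose that $\|A\|,|a|=O(1)$ and $\nu=\Theta(1)$. Suppose also that, for some symmetric $P$, the eigenvalues of $P$ and $PB+B^\top P$ are $\Theta(1)$. Define $Y\sim N(\bar u,C)$ by*

$$H\bar u+h+\Sigma v(\bar u)/\nu=0,\qquad BC+CB^\top=2\beta\Sigma,$$

*and assume the balance condition*

$$\mathbb E\|v(Y)\|_\Sigma^2=\nu^2r^2. \tag{9}$$

*Consider either of the following rules.*

(i) *Select along $v_t=v(y_t)$, with $y_t$ given by (4). Put $\epsilon=0$.*

(ii) *Select along $v_t=v(u_t)+e_t$, where $e_t$ is determined before batch $t$ and $\epsilon=\limsup_t\mathbb E|e_t|\le1$. In this case, assume that the eigenvalues of $A$ and $AH+HA$ are $\Theta(1)$.*

*Then, for $b/d$ sufficiently small in terms of these constants,*

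$$\limsup_t\big|\mathbb E\mathcal L_{\rm val}(u_t)-\mathbb E\mathcal L_{\rm val}(Y)\big|=O\big(\sqrt{b/d+\epsilon}\big).$$

*Proof.* In both cases, define $q_t,\omega_t,G_t,y_t$ from the direction $v_t$ as in Section 2.3.

*Step 1: the auxiliary model is Gaussian.* Given the past, $S_t$ depends only on the numbers $\langle q_t,\xi_{t,j}\rangle$. So the part of $\zeta_t$ orthogonal to $q_t$ has law $N(0,(I-q_tq_t^\top)/k)$, and $Z_t=\langle q_t,\zeta_t\rangle$ has the law of $Z$. It follows that the $G_t$ are independent $N(0,I/k)$ vectors. Equation (4) reads

$$y_{t+1}-\bar u=(I-\eta B)(y_t-\bar u)-\eta\Sigma^{1/2}G_t.$$

For small $\eta$, the matrix $I-\eta B$ contracts $\|\cdot\|_P$ by a factor $1-\Omega(\eta)$. Hence $y_t$ is Gaussian, its mean tends to $\bar u$, and its covariance tends to a matrix $C_\eta$ with

$$\|C_\eta\|=O(\eta/k)=O(1/d),\qquad BC_\eta+C_\eta B^\top=2\beta\Sigma+\eta BC_\eta B^\top.$$

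The inverse of $X\mapsto BX+XB^\top$ is $X\mapsto\int_0^\infty e^{-sB}Xe^{-sB^\top}ds$, which has norm $O(1)$. Thus $\|C_\eta-C\|=O(\eta/d)$.

Put $z(y)=\Sigma^{1/2}v(y)$. The limits of $\mathbb E\mathcal L_{\rm val}(y_t)$ and $\mathbb E|z(y_t)|^2$ are then within $O(\eta)$ of the corresponding expectations for $Y$. The Gaussian Poincaré inequality gives $\operatorname{Var}|z(y_t)|=O(1/d)=O(\eta)$. Together with (9), this yields

$$\limsup_t\mathbb E\big(|z(y_t)|-\nu r\big)^2=O(\eta). \tag{10}$$

*Step 2: the proxy follows the auxiliary model.* The difference $\Delta_t=u_t-y_t$ satisfies

$$\Delta_{t+1}=\Delta_t-\eta H\Delta_t-\eta\Sigma^{1/2}\big[(Z_t-\omega_t)q_t-z(y_t)/\nu\big].$$

Let $q_t'$ be the unit vector in the direction $z(y_t)$, with the same convention at zero as for $q_t$. For large $t$, the bracket has second moment $O(1)$. Its conditional mean is $r(q_t-q_t')+\delta_t$, where $\delta_t=(r-|z(y_t)|/\nu)q_t'$. By (10), $\limsup_t\mathbb E|\delta_t|^2=O(\eta)$.

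Put $N=I$ in case (i) and $N=A$ in case (ii). For large $t$,

$$\begin{aligned}\mathbb E\|\Delta_{t+1}\|_N^2\le{}&\mathbb E\|\Delta_t\|_N^2-\eta\,\mathbb E\,\Delta_t^\top(NH+HN)\Delta_t-2\eta r\,\mathbb E\big\langle\Sigma^{1/2}N\Delta_t,\,q_t-q_t'\big\rangle\\&+O(\eta)\,\mathbb E|\Delta_t||\delta_t|+O(\eta^2)\big(1+\mathbb E|\Delta_t|^2\big).\end{aligned}$$

In case (i), $q_t=q_t'$ and the inner product vanishes. In case (ii),

$$\Sigma^{1/2}N\Delta_t=\Sigma^{1/2}v_t-z(y_t)-\Sigma^{1/2}e_t.$$

The vectors $q_t$ and $q_t'$ are subgradients of the Euclidean norm at $\Sigma^{1/2}v_t$ and $z(y_t)$. By monotonicity of subgradients, the inner product is at least $-2|\Sigma^{1/2}e_t|$.

In both cases, Young's inequality now gives

$$\mathbb E\|\Delta_{t+1}\|_N^2\le\big(1-\Omega(\eta)\big)\mathbb E\|\Delta_t\|_N^2+O\big(\eta(\eta+\epsilon)\big)$$

for large $t$. Hence $\limsup_t\mathbb E|\Delta_t|^2=O(\eta+\epsilon)$. Since $\limsup_t\mathbb E|y_t|^2=O(1)$, Cauchy–Schwarz completes the proof. ∎

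**Proof of Theorem 2.** If $M_\nu x=sx$ with $|x|=1$, then (2) gives

$$2s\,x^\top Hx+s^2\,x^\top\Sigma x/\nu=x^\top Vx.$$

Every eigenvalue of $M_\nu$ is therefore $\Theta(\min\{1,\sqrt\nu\})$. The term of $D$ containing $h$ is nonnegative and is $O(\min\{1,\nu\})$. So

$$\Phi_r(\nu)=\Theta\big(\min\{1,\sqrt\nu\}\big)-\nu r^2/2. \tag{11}$$

Write $M=M_\nu$ and $B=H+\Sigma M/\nu$. Then $MB+B^\top M=V+M\Sigma M/\nu\succ0$, so the eigenvalues of $B$ have positive real parts. The derivative of (2) in $M$ is $X\mapsto XB+B^\top X$, which is thus invertible. Hence $M_\nu$ is smooth in $\nu$, and

$$M'B+B^\top M'=M\Sigma M/\nu^2.$$

By (11), $\Phi_r$ attains a maximum of size $\Theta(1)$ at some $\nu=\Theta(1)$. Theorem 1 at this $\nu$ gives the lower bound, because $\Lambda\le b$, $\beta=O(1/d)$ and the Frobenius norm is $O(\sqrt d)$.

For the upper bound, apply Lemma 3 with $v=v_\nu$ and $P=M$. Here $\bar u=u_\nu$. The equations for $C$ and $M'$ give

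$$2\beta\operatorname{tr}(\Sigma M')=\operatorname{tr}\big((BC+CB^\top)M'\big)=\operatorname{tr}(CM\Sigma M)/\nu^2.$$

Also $2D'(\nu)=\|p_\nu\|_\Sigma^2/\nu^2-r^2$. Adding these identities,

$$2\Phi_r'(\nu)=\mathbb E\|v(Y)\|_\Sigma^2/\nu^2-r^2.$$

So (9) holds at the maximizer. Finally, take expectations in (8) with $u=Y$ and $c=\Sigma^{1/2}v(Y)/\nu$:

$$\mathbb E\mathcal L_{\rm val}(Y)=D(\nu)+\mathbb E\langle v(Y),B(Y-u_\nu)\rangle=D(\nu)+\operatorname{tr}(MBC)=\Phi_r(\nu).$$

Lemma 3(i) gives the claim. If $H,\Sigma,V$ commute, uniqueness in (2) makes $M$ diagonal in their common eigenbasis. Lemma 3(ii) then applies with $e_t=0$. ∎

**Proof of Corollary 1.** Substitute $c=-\Sigma^{-1/2}(Hu+h)$ in (8). The last square vanishes at $u=u_\nu$, so

$$D(\nu)=\min_u\Big\{\mathcal L_{\rm val}(u)+\tfrac\nu2\big(\|Hu+h\|^2_{\Sigma^{-1}}-r^2\big)\Big\}.$$

Slater's condition holds at $u=-H^{-1}h$. Hence $\max_{\nu\ge0}D=\mathcal E_0$, where $D(0)=0$.

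Diagonalize $\Sigma^{-1/2}HV^{-1}H\Sigma^{-1/2}$, with eigenvalues $l_i>0$. Let $\tilde h_i$ be the coordinates of $\Sigma^{-1/2}h$ in this basis. Then

$$D(\nu)=\frac12\sum_i\frac{\nu\tilde h_i^2}{1+\nu l_i}-\frac{\nu r^2}2=\frac\nu2(\rho^2-r^2)-\frac\chi2\nu^2+O(\nu^3).$$

Thus $D$ is concave, strictly so if $h\ne0$, and it tends to $-\infty$. It has a unique maximizer $\nu_0$, which is zero exactly when $\rho\le r$. Since $\operatorname{tr}(\Sigma M_\nu)$ is bounded, the maximizers of $\Phi_r$ tend to $\nu_0$ as $\beta\to0$.

If $\rho>r$, then at a maximizer $\nu$ we have $\Phi_r(\nu_0)\le\mathcal E^\star\le\mathcal E_0+\beta\operatorname{tr}(\Sigma M_\nu)$. This proves the third case.

For the other cases, $N_\nu=M_\nu/\sqrt\nu$ is bounded and satisfies

$$N_\nu\Sigma N_\nu+\sqrt\nu\,(N_\nu H+HN_\nu)=V.$$

So $(\Sigma^{1/2}N_\nu\Sigma^{1/2})^2\to\Sigma^{1/2}V\Sigma^{1/2}$ as $\nu\to0$, and $\operatorname{tr}(\Sigma M_\nu)\sim F\sqrt\nu$. Up to factors $1+o(1)$ in the coefficients, it remains to maximize $\beta F\sqrt\nu-\frac\nu2(r^2-\rho^2)$ when $\rho<r$, and $\beta F\sqrt\nu-\frac\chi2\nu^2$ when $\rho=r$. These maxima are the stated values. ∎

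## Appendix C. Proofs of the Comparisons

**Proof of Theorem 3.** Let $t'$ be the latest refresh time at or before $t$. The criterion selects along $Au_t+e_t$, where $e_t=(I-A)(u_t-u_{t'})$.

On the $m$-fold copy, $\mathbb E|\zeta_t|=O(\sqrt m)$, and (1) gives $\limsup_t\mathbb E|u_t|=O(\sqrt m)$. Since $\eta=O(1/m)$, we obtain $\epsilon=O(\tau/\sqrt m)\to0$.

Apply Lemma 3(ii) with $a=0$ and $P=I$. Put $s_i=\Sigma_iA_i$. After summing over the $m$ copies, condition (9) becomes

$$\sum_i\frac{s_i^2h_i^2/\Sigma_i}{(\nu H_i+s_i)^2}+\frac\beta\nu\sum_i\frac{s_i^2}{\nu H_i+s_i}=r^2. \tag{12}$$

The left side decreases strictly from $\infty$ to $0$. There is thus a unique root $\nu$, and it does not depend on $m$. The floor exists and equals

$$\mathcal E(A)=\frac12\sum_iV_i\left[\frac{\nu^2h_i^2}{(\nu H_i+s_i)^2}+\frac{\beta\nu\Sigma_i}{\nu H_i+s_i}\right]. \tag{13}$$

The first sum in (12) is at most $\rho^2$. If $\rho<r$, this forces $\nu\le\beta\sum_is_i/(r^2-\rho^2)$, which tends to zero with $\beta$. Then (12) gives $\nu\sim\beta\operatorname{tr}(\Sigma A)/(r^2-\rho^2)$. Substituting in (13) and using Corollary 1 proves (6). ∎

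For the next three proofs, $\Sigma\propto H$. Put $x_i=V_i/H_i$ and $f_i=A_i/\sqrt{x_i}$. Let $\mu$ be the probability vector proportional to $\sqrt{H_iV_i}$. Equation (6) gives

$$\mathcal R(A)\ge\mathbb E_\mu[f]\;\mathbb E_\mu[1/f],\quad\text{with equality if }h=0. \tag{14}$$

Any positive values $x_i$ and weights $\mu_i$ can occur: take $H_i=\mu_i/\sqrt{x_i}$ and $V_i=\mu_i\sqrt{x_i}$. We also use Kantorovich's inequality. It states that $\max f/\min f\le z$ implies

$$\mathbb E_\mu[f]\,\mathbb E_\mu[1/f]\le\Gamma(z):=\frac{(1+z)^2}{4z}.$$

**Proof of Theorem 4.** For $A_\star$, the vector $f$ is constant, so $\mathcal R=1$. For $I$ and $H^{-1}V$, we have $f=x^{-1/2}$ and $f=x^{1/2}$, which give the same product in (14). The claimed chain is then

$$\Big(\sum_i\sqrt{H_iV_i}\Big)^2\le\sum_i\frac{H_iV_i}{V_i+\lambda H_i}\ \sum_i(V_i+\lambda H_i)\le\sum_iH_i\sum_iV_i.$$

This is Milne's inequality [22]. Its left half is Cauchy–Schwarz. For its right half, write

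$$\frac{\lambda H_iV_i}{V_i+\lambda H_i}=V_i-\frac{V_i^2}{V_i+\lambda H_i},\qquad\text{and use}\qquad\sum_i\frac{V_i^2}{V_i+\lambda H_i}\ge\frac{(\sum_iV_i)^2}{\sum_i(V_i+\lambda H_i)}.$$

Equality holds in the last step only if $V\propto H$.

For the worst cases, put $\theta=\kappa^{1/4}$. Rescale $V$ and $\lambda$ together so that $x_i\in[\theta^{-2},\theta^2]$. Kantorovich's inequality gives $\mathcal R(I)\le\Gamma(\theta^2)=R^2$. Equal masses at the two endpoints attain this value.

For $A_\lambda$, we have $1/f=\sqrt x+\lambda/\sqrt x$. At $\lambda=1$ this lies in $[2,2R]$, so $\mathcal R(A_1)\le\Gamma(R)$. Conversely, place masses $\frac14,\frac12,\frac14$ at $\theta^{-2},1,\theta^2$. For every $\lambda$,

$$\mathbb E_\mu[1/f]=\frac{(1+\lambda)(1+R)}2.$$

The inequality $\frac1y+\frac1{y'}\ge\frac4{y+y'}$ gives

$$\mathbb E_\mu[f]=\frac1{2(1+\lambda)}+\frac14\Big(\frac1{\theta+\lambda/\theta}+\frac1{1/\theta+\lambda\theta}\Big)\ge\frac{1+1/R}{2(1+\lambda)}.$$

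The product is at least $\Gamma(R)$. ∎

**Proof of Theorem 5.** This instance has masses $\frac14,\frac12,\frac14$ at $n^{-2},1,n^2$, as in the preceding proof. After $K$ gradient steps on (5) from $w=u$, the criterion is

$$A_i=\big(1-(1-y_i)^K\big)\frac{V_i}{V_i+\lambda},\qquad y_i=\eta_w(V_i+\lambda)\in(0,1].$$

For $y\in(0,1]$,

$$\frac{Ky}{1+Ky}\le1-(1-y)^K\le\min\{1,Ky\}\le\frac{2Ky}{1+Ky}.$$

Hence $A_{\lambda'}\preceq A\preceq2A_{\lambda'}$, where $\lambda'=\lambda+1/(K\eta_w)$. The product in (14) for $A$ is therefore at least half of that for $A_{\lambda'}$. So $\mathcal R(A)\ge\Gamma(R)/2\ge R/8\ge\kappa^{1/4}/16$. ∎

**Proof of Theorem 6.** Put $s=\frac12\log x$, $s_j=\frac12\log\lambda_j$ and $\delta=(\log\kappa)/(4J)$. The variable $s$ lies in an interval of length $2J\delta$, and

$$f(s)=\sum_{j\le J}a_j'\operatorname{sech}(s-s_j),\qquad a_j'=\frac{a_j}{2\sqrt{\lambda_j}}.$$

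Scaling $f$ does not change (14).

For the upper bound, take $a_j'=1$ and place the $s_j$ at the midpoints of $J$ equal subintervals. Then $e^{-\delta}\le f\le J$, so $\mathcal R\le Je^\delta$.

For the lower bound, let $\mu$ be uniform on $2J+1$ values of $s$ spaced $\delta$ apart. Given any mixture, put $\phi(s)=\max_j\{\log a_j'-|s-s_j|\}$. Then $e^\phi\le f\le2Je^\phi$.

The function $\phi$ is piecewise linear with slopes $\pm1$. It increases on the far left, decreases on the far right, and has at most $J$ local maxima. It thus has at most $2J-1$ breakpoints. One of the $2J$ open gaps between atoms contains none, and $\phi$ changes by $\delta$ across that gap. The values of $f$ at its two ends have ratio at least $e^\delta/(2J)$. Keeping only this pair of atoms in (14) gives the bound. ∎

**Proof of Proposition 7.** The diagonal solution of (2) has entries $V_i/\big(H_i+\sqrt{H_i^2+\Sigma_iV_i/\nu}\big)$. Corollary 1 then gives the formula for $\mathcal E^\star$.

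For the fixed direction, apply Lemma 3(i) with $A=0$, $a=p_{\nu_0}$, $\nu=\nu_0$ and $P=I$. Condition (9) is $D'(\nu_0)=0$. The mean is $u_{\nu_0}$, whose loss is $D(\nu_0)=\mathcal E_0$. The variance in coordinate $i$, summed over copies, is $\beta\Sigma_i/H_i$. This gives the stated floor.

For influence, take $A=H^{-1}V$ and let $\nu$ solve (12). Then $\bar u=u_\nu$ and $A\bar u=p_\nu$. The summed variances are $C_i=\beta\Sigma_i/B_i$, where $B_i=H_i+\Sigma_iA_i/\nu$. Using (9) and the identity $V_i+\Sigma_iA_i^2/\nu=A_iB_i$,

$$\mathcal E(A)=\mathbb E\Big[\mathcal L_{\rm val}(Y)+\frac{\|AY\|_\Sigma^2}{2\nu}\Big]-\frac{\nu r^2}2=D(\nu)+\frac12\sum_iC_iA_iB_i=D(\nu)+\beta\sum_i\frac{\Sigma_iV_i}{2H_i}.$$

Equation (12) now reads

$$2D'(\nu)=-\frac\beta\nu\sum_i\frac{(\Sigma_iA_i)^2}{\nu H_i+\Sigma_iA_i}.$$

Hence $\nu>\nu_0$ and $D'(\nu)=O(\beta)$. Strict concavity gives $\nu\to\nu_0$, and then

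$$0\le\mathcal E_0-D(\nu)\le|D'(\nu)|\,(\nu-\nu_0)=o(\beta).\qquad∎$$

## Appendix D. Limitations and Future Work

All results assume quadratic losses, additive Gaussian gradient noise and plain SGD with a constant step size. They concern long-run loss, and we report no language-model experiments. The optimal rule uses exact knowledge of the instance. Theorem 1 holds for every batch size, but we show it to be sharp only for online rules under Assumption 1. The exact offline optimum remains open.

The comparisons in Section 4 further assume commuting matrices and fixed hyperparameters, and they use the idealized reference (5). The upper bounds in Theorems 4 and 6, and the tie between influence and static excess loss, also need $h=0$ and $\Sigma\propto H$. The lower bounds on $\mathcal R$ persist for every shift with $\rho<r$, by (14). We have not analyzed BLADE with a penalty that varies over time.
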